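\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ch}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title{Convergence rates and control recovery for the\\ semi-infinite hierarchy of minimal time control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hierarchy of linear semi-infinite programs by which Oustry and Tacchi bound from below the minimal time needed to steer a nonlinear system to a target. Level $d$ optimizes over the polynomial subsolutions of degree $d$ of the Hamilton-Jacobi-Bellman equation, and the known rate $O(1/d)$ requires a $C^2$ value function. We prove estimates that assume no regularity of the value function. For a feasible problem with Lipschitz dynamics and arbitrary compact constraint and target sets, the value of level $d$ is at least the minimal time obtained by enlarging both sets by $O(\log d/d)$, up to any prescribed power of $1/d$. The error is therefore $O(\log d/d)$ if the minimal time decreases at most linearly under enlargement, and we show that this order is attained. The error improves to $O((\log d/d)^{1+\alpha})$ if the dynamics are $C^{1,\alpha}$ with $0<\alpha\le1$, the target satisfies an interior ball condition and Petrov's condition, and the state constraints are inactive. The exponent $1+\alpha$ is optimal. Finally, in the general Lipschitz setting, we turn the optimal multipliers of level $d$ into an explicit random control. Its expected duration is at most the minimal time, up to a negligible term, and with high probability it meets the constraints and the target within $O(\log d/d)$.
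\end{abstract}

\section{Introduction}

\subsection{Motivation and related works}
Steering a system to a target as fast as possible, under state constraints, is a nonconvex problem. When the velocity sets are convex, its value is nevertheless that of a linear program over the smooth subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation \cite{Vinter}. For polynomial data, the moment sum-of-squares (SoS) hierarchy approximates this program \cite{LHPT}; see \cite{NB} for a recent application to minimal times in quantum control. For general data, Oustry and Tacchi \cite{OT} restrict the subsolutions to polynomials of degree $d$ and solve the resulting semi-infinite program by cutting planes. They prove that the values converge to the minimal time \cite[Th.~3.2]{OT}. They obtain the rate $O(1/d)$, and the existence of polynomials with near-optimal feedback, when the value function is itself a $C^2$ subsolution \cite[Th.~4.5]{OT}. This hypothesis typically fails on the boundary of the target, and wherever two optimal routes compete.

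We know of no other published rate for this hierarchy. The closest estimates concern the SoS hierarchy for discounted polynomial problems, where the cost of positivity certificates must also be counted. Korda, Henrion and Jones \cite{KHJ} obtain a doubly logarithmic rate. Schlosser, Tacchi and Lazarev \cite{STL} improve it to a logarithmic rate, and to an algebraic one under further conditions. Both works assume a smooth value function. As for the synthesis of controls, the guarantees in \cite{JP,OT} need an approximation of the gradient of the value function, which the programs are not known to deliver. Those in \cite{KV1} allow a nonsmooth value function, but are stated for regularizations of that function.

\subsection{Contribution}
We compare level $d$ of the hierarchy with a control problem whose sets are slightly enlarged. The problem is assumed feasible throughout. We call it \emph{calm} if enlarging the constraint and target sets by $\delta$ saves a time $O(\delta)$.
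\begin{itemize}
\item For Lipschitz dynamics and compact sets, an enlargement of order $\log d/d$ accounts for the whole error, up to any power of $1/d$ (Th.~\ref{th:general}). Calm problems thus converge in $O(\log d/d)$. This is the exact worst-case order: the logarithm is needed even when the value function is Lipschitz (Prop.~\ref{prop:log}).
\item For $C^{1,\alpha}$ dynamics, a target with an interior ball property and Petrov's condition, and inactive state constraints, the error is $O((\log d/d)^{1+\alpha})$ (Th.~\ref{th:regular}, Cor.~\ref{cor:rates}). For $\alpha=1$ this nearly squares the bound of \cite{OT}, although the value function may have a kink at the initial state. The exponent is optimal, and a point target or an active smooth obstacle can each force an error of order at least $1/d$ (Sect.~\ref{sec:examples}).
\item For Lipschitz dynamics and compact sets, we recover a piecewise constant control from the multipliers of the program, by integrating one differential equation from a random point (Th.~\ref{th:control}). With high probability it is admissible up to $O(\log d/d)$. The guarantee covers the output of the algorithm of \cite{OT}, in an orthonormal basis and with a small enough regularization (Cor.~\ref{cor:algo}).
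\end{itemize}
Several ingredients are borrowed. The link between interior balls and semiconcavity is classical \cite{CS}. We use the sup-convolution of Lasry and Lions \cite{LL}, whose method Bernard \cite{Bernard} adapted to subsolutions. Our integral over quadratics is a smoothed minimum; related devices appear in \cite{KV2} and in the vanishing viscosity estimates of Chaintron and Daudin \cite{CD}, who also combine sup-convolution with integration by parts. The growth of Chebyshev polynomials at the end of an interval gives $\log^2d/d^2$ rates in static optimization \cite{SL}. Smoothing a continuity equation is the usual route to the superposition principle \cite[Ch.~8]{AGS}, and controllers given by ratios of densities appear in \cite{KHJ2}. The main new step in the fast rate is inequality \eqref{eq:key}. It lets us convert a nonsmooth semiconcave function into a polynomial while keeping the HJB inequality.

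\subsection{Mathematical notation}
The Euclidean norm is $|\cdot|$ and $B(x,r)$ is a closed ball. For a compact set $E$, we write $E_\delta=\{x:\dist(x,E)\le\delta\}$. The polynomials of degree at most $d$ in $y$ form the space $\R_d[y]$. The superdifferential $D^+S(y)$ is the set of $\xi$ such that $S(y+e)\le S(y)+\xi\cdot e+o(|e|)$. Unnumbered constants $C,c>0$ may change from line to line and never depend on $d$ or $\delta$.

The Chebyshev polynomial $\Ch_d$ satisfies $\frac12(s+\sqrt{s^2-1})^d\le\Ch_d(s)\le(s+\sqrt{s^2-1})^d$ for $s\ge1$. We use three classical facts \cite[Ch.~5]{BE} about $g\in\R_d[s]$ with $|g|\le1$ on $[-1,1]$. On $(-1,1)$, $|g'|\le d^2$ (Markov) and $|g'(s)|\le d/\sqrt{1-s^2}$ (Bernstein). For $|s|\ge1$, $|g(s)|\le\Ch_d(|s|)$ (Chebyshev).

\section{Problem statement and linear programming formulations}

\subsection{The minimal time problem and its enlargements}
Let $K\subset X\subset\R^n$ be compact, let $U$ be a compact subset of a Euclidean space, and fix $x_0\in X$ and $T>0$. A trajectory is a solution of
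\[
\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U,
\]
with $u$ measurable, where $f$ is Lipschitz on bounded sets. For $\rho,\delta\ge0$, let $\tau(\rho,\delta)$ be the infimum of the times $t_1\in[0,T]$ for which some trajectory satisfies
\[
x(0)=x_0,\qquad x([0,t_1])\subset X_\rho,\qquad x(t_1)\in K_\delta .
\]
The minimal time is $\tau^*=\tau(0,0)$, and $\tau(\rho,\delta)\le\tau^*$.

\begin{assumption}\label{as:feas}
The problem is feasible, that is, $\tau^*\le T$.
\end{assumption}

This assumption is in force throughout. We do not require the sets $f(t,x,U)$ to be convex. When they are convex on $[0,T]\times X$, a uniform limit of trajectories that lies in $X$ is a trajectory, so $\tau(\delta,\delta)\to\tau^*$ as $\delta\to0$.

The problem is \emph{calm} if $\tau^*-\tau(\delta,\delta)=O(\delta)$ as $\delta\to0$. It is \emph{strongly calm} if $\tau^*-\tau(\rho,\delta)=O(\delta)$ for some fixed $\rho>0$. The state constraints are \emph{inactive} if $\tau(\rho,0)=\tau^*$ for some $\rho>0$. \emph{Petrov's condition} holds if there is $c_0>0$ such that, for every $t\in[0,T]$ and every $x$ with $0<\dist(x,K)\le c_0$, some nearest point $z\in K$ and some $u\in U$ satisfy $(x-z)\cdot f(t,x,u)\le-c_0|x-z|$. The following criteria rest on standard arguments.

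\begin{proposition}\label{prop:calm}
\begin{enumerate}
\item[(i)] For almost every $s>0$, the problem with the sets $X_s$ and $K_s$ is calm.
\item[(ii)] Inactive state constraints and Petrov's condition imply strong calmness.
\item[(iii)] The state constraints are inactive if the sets $f(t,x,U)$ are convex and all optimal trajectories lie in the interior of $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Enlargements add up, and the monotone function $s\mapsto\tau(s,s)$ is differentiable almost everywhere.

(ii) Start at a small distance $\Delta$ from $K$ and hold the control given by Petrov's condition. After a time $\sigma$, the squared distance is at most $\Delta^2-2c_0\Delta\sigma+C\sigma^2$. Up to $\sigma=c_0\Delta/C$ the distance stays below $\Delta$, and at that time it has decreased by a fixed factor. By iteration, $K$ is reached from $K_\delta$ within a time $C'\delta$, without leaving $K_\delta\subset X_\rho$. Thus any arrival time $t_1$ in the definition of $\tau(\rho,\delta)$ satisfies $t_1+C'\delta\ge\min\{T,\tau(\rho,0)\}=\tau^*$.

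(iii) Otherwise there are trajectories in $X_{1/k}$ that reach $K$ before $\tau^*$, for all $k$. A subsequence converges to an optimal trajectory, which is interior. These trajectories then eventually lie in $X$, a contradiction.
\end{proof}

We set $p=n+1$, $y=(t,x)$, $y_0=(0,x_0)$, $Y=[0,T]\times X$ and $F(y,u)=(1,f(y,u))$. In Sections~\ref{sec:rates} and~\ref{sec:control} only enlargements by at most $1$ matter. There, we multiply $f$ by a smooth compactly supported function of $y$ equal to $1$ on $Y_1$. Then $|F|\le M$ and $F(\cdot,u)$ is $L$-Lipschitz on $\R^p$, with constants $L$ and $M\ge1$ independent of $u$.

\subsection{The hierarchy and its multipliers}
Write $\LL V(y,u)=\nabla V(y)\cdot F(y,u)$. For $d\ge1$, level $d$ of the hierarchy of \cite{OT} is
\begin{equation}\label{eq:Rd}\tag{$R_d$}
v_d=\sup\big\{V(y_0)\;:\;V\in\R_d[y],\quad 1+\LL V\ge0\text{ on }Y\times U,\quad V\le0\text{ on }[0,T]\times K\big\}.
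\end{equation}

\begin{lemma}\label{lem:W}
Let $V$ be feasible in \eqref{eq:Rd}, let $\varepsilon\ge\tau^*-V(y_0)$, and put $W=V+t-\tau^*$. Then $\LL W\ge0$ on $Y\times U$, and for $(t,x)\in Y$:
\begin{enumerate}
\item[(i)] $W(t,x)\ge-\varepsilon$ if a trajectory in $X$ leads from $y_0$ to $(t,x)$;
\item[(ii)] $W(t,x)\le t_1-\tau^*$ if a trajectory in $X$ leads from $(t,x)$ to $K$ at a time $t_1\le T$.
\end{enumerate}
In particular, $0\le v_d\le\tau^*$.
\end{lemma}
\begin{proof}
Since $\LL W=1+\LL V$, the function $W$ is nondecreasing along trajectories in $X$. Moreover $W(y_0)\ge-\varepsilon$, and $W\le t-\tau^*$ on $[0,T]\times K$. The last claim follows from (ii) at $y_0$ and from the feasibility of $V=0$.
\end{proof}

Fix a ball $\Omega\supset Y_1$. A \emph{multiplier system} of degree $d$ and residual $\gamma\ge0$ consists of finitely many points $(y_i,u_i)\in Y\times U$ and $\bar y_j\in[0,T]\times K$, indexed by $i,j\ge1$, with weights $\lambda_i,\pi_j\ge0$ such that
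\begin{equation}\label{eq:mult}
\Big|V(y_0)+\sum_i\lambda_i\LL V(y_i,u_i)-\sum_j\pi_jV(\bar y_j)\Big|\le\gamma\max_\Omega|V|\qquad\forall V\in\R_d[y].
\end{equation}
Its \emph{value} is $\sum_i\lambda_i$. The next lemma is the usual duality theorem of semi-infinite programming.

\begin{lemma}\label{lem:dual}
There is a multiplier system of degree $d$, residual $0$ and value at most $v_d$.
\end{lemma}
\begin{proof}
Write the constraints of \eqref{eq:Rd} as $a(V)\le\beta$, with $a$ a linear form and $\beta\in\{0,1\}$, and add the trivial constraint $(a,\beta)=(0,1)$. These pairs form a compact set, on which $\beta-a(t-1-T)\ge1$. The convex cone that they generate is therefore closed. We must show that it contains $(V\mapsto V(y_0),\,v_d)$. If not, separation gives $V$ and $s\ge0$ with $a(V)\le s\beta$ for all pairs and $V(y_0)>sv_d$. If $s>0$, then $V/s$ is feasible. If $s=0$, all positive multiples of $V$ are feasible. Both cases contradict the definition of $v_d<\infty$.
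\end{proof}

\section{Convergence rates of the hierarchy}\label{sec:rates}

\subsection{Main estimates}
The first estimate needs no further hypothesis. We prove it in Section~\ref{sec:control}, by constructing a control.

\begin{theorem}\label{th:general}
Under Assumption~\ref{as:feas}, for every $N\ge1$ there is $C$ such that, for all large $d$,
\[
\tau(\delta_d,\delta_d)-d^{-N}\le v_d\le\tau^*,\qquad\text{where }\delta_d=C\,\frac{\log d}{d}.
\]
\end{theorem}

For convex velocity sets, this contains the convergence theorem \cite[Th.~3.2]{OT}. The second estimate uses regularity of the data.

\begin{assumption}\label{as:reg}
There is $\alpha\in(0,1]$ with the following two properties.
\begin{enumerate}
\item[(a)] The derivative of $f$ in $(t,x)$ exists and is $\alpha$-H\"older in $(t,x)$ on bounded sets, uniformly in $u\in U$.
\item[(b)] There is $A_K$ such that each $z\in K$ admits a vector $\nu$ with $|\nu|\le1$ and
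\[
\dist(x,K)\le\max\{0,\ \nu\cdot(x-z)+A_K|x-z|^{1+\alpha}\}\qquad\forall x\in\R^n.
\]
\end{enumerate}
\end{assumption}

Property (b) holds for every $\alpha$ under the \emph{interior ball condition}, that is, when $K$ is a union of balls of a common radius $r>0$. Indeed, if $z\in B(\bar z,r)\subset K$, then
\[
|x-\bar z|-r\le\frac{|x-\bar z|^2-r^2}{2r}\le\frac{z-\bar z}{r}\cdot(x-z)+\frac{|x-z|^2}{2r}.
\]
This settles the case $|x-z|\le1$, and any $A_K\ge2$ works for $|x-z|\ge1$.

\begin{theorem}\label{th:regular}
Under Assumptions~\ref{as:feas} and~\ref{as:reg}, for every $\rho\in(0,1]$ and $N\ge1$ there is $C$ such that, for all large $d$,
\[
\tau(\rho,\delta_d)-d^{-N}\le v_d\le\tau^*,\qquad\text{where }\delta_d=C\Big(\frac{\log d}{d}\Big)^{1+\alpha}.
\]
\end{theorem}

The definitions of calmness and Prop.~\ref{prop:calm} now give rates.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as:feas} hold.
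\begin{enumerate}
\item[(i)] If the problem is calm, then $\tau^*-v_d=O(\log d/d)$.
\item[(ii)] If it is strongly calm and Assumption~\ref{as:reg} holds, then $\tau^*-v_d=O((\log d/d)^{1+\alpha})$.
\end{enumerate}
In particular, the error is $O(\log^2d/d^2)$ for $C^{1,1}$ dynamics, inactive state constraints, and a target satisfying the interior ball and Petrov conditions.
\end{corollary}

The rest of this section proves Th.~\ref{th:regular}. Assumption~\ref{as:reg} is in force, $\rho$ is fixed, and constants may depend on $\rho$.

\subsection{A semiconcave barrier}
We replace the value function by a function that measures by how much the target is missed before a deadline. It is semiconcave whether or not the system is controllable.

\begin{lemma}\label{lem:S}
There is $A\ge1$ with the following property. Let $\delta\in(0,1]$ and suppose that $\tau=\tau(\rho,\delta)>0$. Then there is an $A$-Lipschitz function $S:\R^p\to[-A,A]$ such that
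\begin{equation}\label{eq:S1}
S(y_0)\ge\delta,\qquad S\le0\text{ on }[0,\tau)\times K .
\end{equation}
Moreover $D^+S(y)\neq\emptyset$ for all $y$, and every $\xi\in D^+S(y)$ satisfies
\begin{align}
S(y+e)&\le S(y)+\xi\cdot e+A|e|^{1+\alpha}&&\forall e\in\R^p,\label{eq:S2}\\
\xi\cdot F(y,u)&\ge-A\dist(y,Y)^2&&\forall u\in U.\label{eq:S3}
\end{align}
\end{lemma}
\begin{proof}
\emph{Construction.} Put $r_0=\rho/(1+M)$. Choose $A_1\ge L(1+M)+A_K(1+M)^2$ so large that $A_1r^{1+\alpha}-(1+M)r\ge2$ for all $r\ge r_0$. For $\bar y=(t_1,z)\in[0,\tau)\times K$, take $\nu$ from Assumption~\ref{as:reg}(b), let $\beta=\max_{u\in U}(-\nu\cdot f(\bar y,u))$, and set
\[
g_{\bar y}(y)=\nu\cdot(x-z)+\beta\,(t-t_1)+A_1|y-\bar y|^{1+\alpha}.
\]
Then $g_{\bar y}\ge-1$ everywhere, and $g_{\bar y}\ge2$ outside $B(\bar y,r_0)$. Fix a smooth nondecreasing $\vartheta$ with $\vartheta(s)=s$ for $s\le1$ and $\vartheta(s)=2$ for $s\ge2$. The functions $\vartheta\circ g_{\bar y}$ are uniformly bounded in $C^{1,\alpha}(\R^p)$. Fix also a smooth $\psi\ge0$ that vanishes on $Y$ and equals $6M/\rho$ outside $Y_{\rho/2}$. Its Hessian is bounded, so $\psi\le C\dist(\cdot,Y)^2$.

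Given $\bar y$, a duration $s\ge0$ and a control $u$ on $[0,s]$, let
\[
J(y)=\vartheta\big(g_{\bar y}(y(s))\big)+\int_0^s\psi(y(\sigma))\,d\sigma,\qquad\text{where }\dot y(\sigma)=F(y(\sigma),u(\sigma)),\quad y(0)=y .
\]
Let $S$ be the infimum of all these functions $J$.

\emph{Regularity.} The choice $s=0$ gives $S\le2$, and $S\le0$ on $[0,\tau)\times K$. If $s\ge T+2$, the curve spends at least one unit of time outside $Y_{\rho/2}$, so $J\ge5$. We may thus restrict the infimum to $s\le T+2$. For these durations, Gronwall's lemma applied to the variational equation shows that the derivatives of the flow maps are uniformly bounded and uniformly $\alpha$-H\"older. Hence the functions $J$ are bounded in $C^{1,\alpha}(\R^p)$, independently of $\delta$. Lemma~\ref{lem:inf} gives the bounds on $S$, the nonemptiness of $D^+S$, and \eqref{eq:S2}. Concatenation of controls gives $S(y)\le S(y(\sigma))+\int_0^\sigma\psi$ along a constant control $u$. Letting $\sigma\to0$ yields $\xi\cdot F(y,u)+\psi(y)\ge0$, which is \eqref{eq:S3}.

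\emph{Value at $y_0$.} Suppose that $J(y_0)<\delta$ for some $(\bar y,s,u)$. The curve $y(\sigma)=(\sigma,x(\sigma))$ stays in $Y_\rho$, since leaving this set costs $\int\psi\ge3$. Also $g_{\bar y}(y(s))<\delta$, so $r=|y(s)-\bar y|\le r_0$. If $s<t_1$, extend the trajectory to time $t_1$ with a constant control attaining the maximum that defines $\beta$. Between the times $s$ and $t_1$, in either order, the curve is within $(1+M)r\le\rho$ of $\bar y$. In particular $x([0,t_1])\subset X_\rho$.

We claim that
\[
\nu\cdot(x(t_1)-x(s))\le\beta\,(s-t_1)+L(1+M)r^2 .
\]
Indeed, freezing the first argument of $f$ at $\bar y$ causes an error of at most $L(1+M)r^2$. If $s<t_1$, the frozen integrand is $\nu\cdot f(\bar y,u)=-\beta$. If $s\ge t_1$, we integrate $-\nu\cdot f(\bar y,u)\le\beta$ over $[t_1,s]$. By the choice of $A_1$, and since $r\le1$, the claim gives
\[
\nu\cdot(x(t_1)-z)+A_K|x(t_1)-z|^{1+\alpha}\le g_{\bar y}(y(s))<\delta .
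\]
So $x(t_1)\in K_\delta$ with $t_1<\tau(\rho,\delta)$, which is impossible.
\end{proof}

\subsection{From the barrier to a polynomial subsolution}
We do not approximate $S$, whose kinks would cost $1/d$. Instead we write $S$, up to a small error, as a minimum of quadratics, apply a fast-growing polynomial to each of them, and integrate.

\begin{proof}[Proof of Th.~\ref{th:regular}]
Let $\delta\in(0,1]$ and $\tau=\tau(\rho,\delta)$. Since $v_d\ge0$, we may assume $\tau>0$. Take $S$ from Lemma~\ref{lem:S}. Let $h\in(0,1]$, to be fixed in Step 3, and put $\eta=h^{1+\alpha}$ and $\Lambda=4Ah^{\alpha-1}$. No constant below depends on $h$. Distinguishing $|e|\le h$ and $|e|\ge h$, we see that
\begin{equation}\label{eq:young}
A|e|^{1+\alpha}\le A\eta+\tfrac\Lambda4|e|^2 .
\end{equation}

\emph{Step 1: the quadratics.} Define
\[
w(z)=\max_{y'\in\R^p}\Big\{S(y')-\tfrac\Lambda2|y'-z|^2\Big\},\qquad q(y,z)=w(z)+\tfrac\Lambda2|y-z|^2\ \ge\ S(y).
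\]
The function $w$ is $A$-Lipschitz and $|w|\le A$. Fix $y\in Y$, choose $\xi_0\in D^+S(y)$, and put $z_0=y-\xi_0/\Lambda$, so that $|z_0-y|\le1/4$. By \eqref{eq:S2} and \eqref{eq:young},
\begin{equation}\label{eq:z0}
q(y,z_0)=\max_e\Big\{S(y+e)-\xi_0\cdot e-\tfrac\Lambda2|e|^2\Big\}\le S(y)+A\eta .
\end{equation}

\emph{Step 2: trading a derivative in $y$ for a derivative in $z$.} Fix also $u\in U$. We claim that there is an affine vector field $Z$, with coefficients bounded independently of $y$, $u$ and $h$, such that
\begin{equation}\label{eq:key}
\nabla_yq(y,z)\cdot F(y,u)+\nabla_zq(y,z)\cdot Z(z)\ge-C_1\eta\qquad\text{for almost every }z .
\end{equation}
Let $w$ be differentiable at $z$, and let $y'=y+e$ attain the maximum in $w(z)$. Then $\xi=\Lambda(y'-z)$ belongs to $D^+S(y')$ and equals $\nabla w(z)$. Consequently
\[
|\xi|\le A,\qquad\nabla_zq=\Lambda e,\qquad\nabla_yq=\Lambda(y-z),\qquad\xi=\nabla_yq+\Lambda e .
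\]
Adding \eqref{eq:S2} at $y$ and at $y'$ gives $(\xi-\xi_0)\cdot e\le2A\eta+\frac\Lambda2|e|^2$. As $\xi-\xi_0=\Lambda e-\Lambda(z-z_0)$, this reads
\begin{equation}\label{eq:mono}
\Lambda|e|^2\le2\,\nabla_zq\cdot(z-z_0)+4A\eta .
\end{equation}
Write $F=F(y,u)$, and let $F'$ be the Jacobian matrix of $F(\cdot,u)$ at $y$. We have $|F(y',u)-F-F'e|\le C|e|^{1+\alpha}$, and $\xi\cdot F(y',u)\ge-A|e|^2$ by \eqref{eq:S3}. On the other hand,
\[
\xi\cdot(F+F'e)=\nabla_yq\cdot F+\nabla_zq\cdot\big(F+F'^{\top}(y-z)\big)+\Lambda\,e\cdot F'e .
\]
With \eqref{eq:young}, these three relations give
\[
\nabla_yq\cdot F+\nabla_zq\cdot\big(F+F'^{\top}(y-z)\big)\ge-C_0(\Lambda|e|^2+\eta).
\]
By \eqref{eq:mono}, inequality \eqref{eq:key} holds with $Z(z)=F+F'^{\top}(y-z)+2C_0(z-z_0)$ and $C_1=C_0(1+4A)$.

\emph{Step 3: a polynomial barrier.} Let $Q(y,z)=q(y,z)+C_1\eta t$, and fix a ball $\Omega'\supset Y_{1+A}$. For $y\in Y$ we have $Q(y,\cdot)\ge1$ on $\partial\Omega'$. On $Y\times\Omega'$, both $Q$ and $|\nabla_zQ|$ are at most $b=C_2\Lambda$, for some $C_2\ge1$. As $\Lambda h^2=4A\eta$, inequality \eqref{eq:z0} gives $C_3\ge1$ such that
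\begin{equation}\label{eq:ball}
Q(y,\cdot)\le S(y)+C_3\eta\qquad\text{on }B(z_0,h^2)\subset\Omega' .
\end{equation}
We now fix $h$ by $C_3\eta=\delta/4$, so that $\sqrt{\delta/b}=ch$. For $k\ge1$, let $\varphi$ be given by Lemma~\ref{lem:ramp} with $a=\delta$, and set
\[
P(y)=\int_{\Omega'}\varphi(Q(y,z))\,dz .
\]
This is a polynomial of degree at most $4k+2$, nonnegative on $Y$. By \eqref{eq:S1} we have $Q(y_0,\cdot)\ge\delta$, while the right side of \eqref{eq:ball} is at most $\delta/4$ for $y\in[0,\tau)\times K$. Therefore
\[
P(y_0)\le Cb,\qquad P\ge E:=c\,\delta h^{2p}e^{ckh}\quad\text{on }[0,\tau)\times K .
\]
For $(y,u)\in Y\times U$, we multiply \eqref{eq:key} by $\varphi'(Q)\le0$ and integrate by parts, which is legitimate because $Q$ is Lipschitz in $z$. With $\mathbf n$ the outer normal,
\[
\LL P(y,u)\le-\int_{\Omega'}\nabla_z[\varphi(Q)]\cdot Z=\int_{\Omega'}\varphi(Q)\Div Z-\int_{\partial\Omega'}\varphi(Q)\,Z\cdot\mathbf n\le C_4\,(P(y)+b).
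\]

\emph{Step 4: the subsolution.} Let $\ell=\lceil C_4(1+T)\rceil$ and $\tilde P=(1+T-t)^\ell P$. Then $\tilde P\ge P$ on $Y$ and $\LL\tilde P\le C_5b$ on $Y\times U$. Define
\[
V=\tau-t-\frac TE\Big(\tilde P+C_5b\,(T-t)\Big).
\]
Then $1+\LL V\ge0$ on $Y\times U$. On $[0,\tau)\times K$ we have $V\le\tau-T\le0$, and on $[\tau,T]\times K$ we have $V\le\tau-t\le0$. So $V$ is feasible in \eqref{eq:Rd} for $k=\lfloor(d-\ell-2)/4\rfloor$. For all $d\ge\ell+6$ we obtain
\[
v_d\ge V(y_0)\ge\tau-Cb/E\ge\tau(\rho,\delta)-Ch^{-2p-2}e^{-cdh}.
\]
Finally, choose $\delta$ so that $h=C'\log d/d$. If $C'$ is large enough, the last term is at most $d^{-N}$ for all large $d$.
\end{proof}

\section{Control based on the multipliers}\label{sec:control}
In this section only Assumption~\ref{as:feas} is used. A multiplier system satisfies the continuity equation when tested against polynomials of degree $d$. After convolution with a nearly polynomial kernel, it satisfies that equation pointwise up to a small error. We then follow the resulting flow.

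\subsection{Controller design}
Fix $N\ge1$, and let $d$ be large. Put $\epsilon=d^{-N-2}$ and $r=C_*\log d/d<1$. Take $\varphi$ from Lemma~\ref{lem:ramp} with $k=\lfloor(d-2)/4\rfloor$, $a=r^2/4$ and $b=(\operatorname{diam}\Omega)^2$. Fix a smooth $\chi:\R^p\to[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in the open unit ball. Set
\[
H(z)=\varphi(|z|^2)\in\R_d[z],\qquad I=\int\chi(z/r)H(z)\,dz,\qquad\kappa(z)=\chi(z/r)H(z)/I .
\]
Then $\kappa$ is a smooth probability density supported in $B(0,r)$. Lemma~\ref{lem:ramp} gives $I\ge c\,r^{p+2}e^{cdr}$. We fix $C_*$ so that $1/(rI)\le\epsilon$ for all large $d$.

Given a multiplier system, define
\[
m(y)=\epsilon+\sum_i\lambda_i\kappa(y-y_i),\qquad w_0=\frac{\epsilon}{m},\qquad w_i=\frac{\lambda_i\kappa(\cdot-y_i)}{m},\qquad\bar f=\sum_{i\ge1}w_i\,f(y_i,u_i).
\]
The weights $w_0,w_1,\dots$ sum to one. The field $\bar f$ is smooth, supported in $Y_r$, and bounded by $M$. Pick any $u_0\in U$. The control is built as follows.
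\begin{enumerate}
\item Draw a point of $\R^p$ with density $\kappa(\cdot-y_0)$. Let $\zeta$ be the solution of $\dot\zeta=\bar f(t,\zeta)$ whose graph contains this point.
\item Let $t^\circ\in[-r,T+r]\cup\{\infty\}$ be the first time at which $(t,\zeta(t))\in\bigcup_jB(\bar y_j,r)$. Set $\hat t=\min\{T,\max\{0,t^\circ-r\}\}$.
\item On each interval $[lr,(l+1)r]$, $l\ge0$, apply the controls $u_0,u_1,\dots$ in turn, holding $u_i$ for a time $\int_{lr}^{(l+1)r}w_i(t,\zeta(t))\,dt$. Stop at time $\hat t$.
\end{enumerate}

\subsection{Performance of the controller}

\begin{theorem}\label{th:control}
Under Assumption~\ref{as:feas}, for every $N\ge1$ there is $C$ such that the following holds for all large $d$, with $\delta_d=C\log d/d$. Take any multiplier system of degree $d$, residual at most $d^{-N-2p-2}$ and value $v$. Then $\mathbb E\,\hat t\le v+d^{-N}$. With probability at least $1-d^{-N}$, the trajectory $x(\cdot)$ generated from $x_0$ by the above control satisfies
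\[
x([0,\hat t\,])\subset X_{\delta_d},\qquad x(\hat t\,)\in K_{\delta_d}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the continuity equation.} Testing \eqref{eq:mult} with $V=1$ and $V=t$ gives $\sum_j\pi_j\le2$ and $v\le C$. On $B(0,\sqrt b)$ we have $0\le H\le H(0)$. Markov's inequality along diameters gives $H\ge H(0)/2$ on $B(0,1/(2d^2))$, whence $H(0)/I\le Cd^{2p}$. Moreover $H/I-\kappa$ vanishes on $B(0,r/2)$. By Lemma~\ref{lem:ramp}, this difference and its gradient are at most $C/(rI)\le C\epsilon$ on $B(0,\sqrt b)$.

For $y\in Y_1$, apply \eqref{eq:mult} to $V=H(y-\cdot)/I$, and then replace $H/I$ by $\kappa$. This gives
\begin{equation}\label{eq:cont}
\partial_tm+\Div_x(m\bar f)=\kappa(\cdot-y_0)-\sum_j\pi_j\kappa(\cdot-\bar y_j)+R,\qquad\|R\|_{L^1(\R^p)}\le C\epsilon ,
\end{equation}
because $|R|\le C\epsilon$ on $Y_1$ and all the other terms vanish outside $Y_1$.

\emph{Step 2: the law of $\zeta$.} Let $\Psi_t$ be the flow of $\bar f$ from time $-1$. For a function $g$ on $\R^p$, write $\tilde g(t,\xi)=g(t,\Psi_t(\xi))\det D\Psi_t(\xi)$. By Liouville's formula, this transformation maps the left side of \eqref{eq:cont} to $\partial_t\tilde m$. With $\kappa_0=\kappa(\cdot-y_0)$, the label $\xi=\zeta(-1)$ has density $\int_{-r}^r\tilde\kappa_0(s,\xi)\,ds$, and $t^\circ$ is a function of $\xi$. Before $t^\circ$, the sum over $j$ in \eqref{eq:cont} vanishes along the curve. So, for $r\le t<t^\circ(\xi)$,
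\[
\int_{-r}^r\tilde\kappa_0(s,\xi)\,ds\le\tilde m(t,\xi)+\int_\R|\tilde R(s,\xi)|\,ds .
\]
The curve $\zeta$ stays in $X_r$, since the flow fixes all other points. Integrating in $\xi$, we find for $t\ge r$ and measurable $g:\R^n\to[0,1]$ that
\begin{equation}\label{eq:law}
\mathbb E\big[g(\zeta(t))\,\mathbf 1_{t<t^\circ}\big]\le\int_{X_1}g(x)\,m(t,x)\,dx+C\epsilon .
\end{equation}
We use \eqref{eq:law} twice with $g=1$, noting that $m(T+r,\cdot)=\epsilon$, and once with $g=w_0(t,\cdot)$:
\begin{gather*}
\mathbb E\,\hat t=\int_r^{T+r}\mathbb P(t^\circ>t)\,dt\le v+C\epsilon,\qquad\mathbb P(t^\circ=\infty)\le C\epsilon,\\
\mathbb E\int_r^{T+r}w_0(t,\zeta(t))\,\mathbf 1_{t<t^\circ}\,dt\le C\epsilon .
\end{gather*}
The first bound is the claim on $\hat t$. By the other two, outside an event of probability at most $C\epsilon/r\le d^{-N}$,
\begin{equation}\label{eq:good}
t^\circ<\infty\qquad\text{and}\qquad\int_0^{\hat t}w_0(t,\zeta(t))\,dt\le2r .
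\end{equation}

\emph{Step 3: the trajectory.} Assume \eqref{eq:good}. The curve $\zeta$ is $M$-Lipschitz, $|\zeta(0)-x_0|\le Cr$, and $|\hat t-t^\circ|\le r$. Hence $\zeta(\hat t\,)\in K_{Cr}$. The set of $t\in[0,\hat t\,]$ with $w_0(t,\zeta(t))=1$ is controlled by \eqref{eq:good}, and we recall that $\zeta$ stays in $X_r$. It remains to compare $x$ with $\zeta$.

Let $\Delta_l=|x(lr)-\zeta(lr)|$. If $u_i$, $i\ge1$, is used on the $l$th interval, then $y_i$ is within $Cr$ of $(lr,\zeta(lr))$. While it is used, $|\dot x-f(y_i,u_i)|\le L\Delta_l+Cr$. Therefore
\[
\Delta_{l+1}\le(1+Lr)\Delta_l+Cr^2+M\int_{lr}^{(l+1)r}w_0(t,\zeta(t))\,dt .
\]
The discrete Gronwall lemma and \eqref{eq:good} give $\Delta_l\le Cr$ whenever $lr\le\hat t$. Thus $|x-\zeta|\le Cr$ on $[0,\hat t\,]$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:general}]
Apply Th.~\ref{th:control}, with $N+1$ in place of $N$, to the system of Lemma~\ref{lem:dual}. On the favorable event, $\hat t\ge\tau(\delta_d,\delta_d)$. Hence
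\[
v_d+d^{-N-1}\ge\mathbb E\,\hat t\ge(1-d^{-N-1})\,\tau(\delta_d,\delta_d).
\]
Since $\tau(\delta_d,\delta_d)\le T$, the lower bound follows once $d\ge1+T$. The upper bound is in Lemma~\ref{lem:W}.
\end{proof}

\subsection{Multipliers computed by the cutting-plane algorithm}
Let $V_\theta$ be the polynomial with coordinates $\theta$ in a basis of $\R_d[y]$. Each iteration of \cite[Alg.~3.1]{OT} maximizes $V_\theta(y_0)-\frac\mu2|\theta|^2$, with $\mu>0$, subject to finitely many constraints of \eqref{eq:Rd}.

\begin{corollary}\label{cor:algo}
Let $N$ and $d$ be as in Th.~\ref{th:control}. Let the basis be orthonormal for a probability measure on $\Omega$, and let $\mu\le d^{-2(N+2p+2)}/(1+2T)$. Suppose that an iterate $V_\theta$ violates the constraints of \eqref{eq:Rd} by at most $\eta\in[0,1]$. Then Th.~\ref{th:control} applies to its Karush-Kuhn-Tucker multipliers, and $\mathbb E\,\hat t\le\tau^*+(1+T)\eta+d^{-N}$.
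\end{corollary}
\begin{proof}
By stationarity, the expression inside the absolute value in \eqref{eq:mult} equals $\mu\,\theta\cdot\theta'$ for $V=V_{\theta'}$. As $|\theta'|\le\max_\Omega|V_{\theta'}|$, the residual is at most $\mu|\theta|$. Taking $\theta'=\theta$ and using complementary slackness gives $v+\mu|\theta|^2=V_\theta(y_0)$. The polynomial $V_\theta+\eta(t-1-T)$ is feasible, so $V_\theta(y_0)\le\tau^*+(1+T)\eta\le1+2T$. This bounds $v$, and gives $\mu|\theta|\le\sqrt{\mu(1+2T)}$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}
The following examples show how far the estimates can be improved. Each is a single problem with convex velocity sets, and each lower bound holds for all $d\ge2$. In the proofs, $V$ is feasible in \eqref{eq:Rd}, and $\varepsilon>0$ and $W$ are as in Lemma~\ref{lem:W}. A lower bound on every such $\varepsilon$ is a lower bound on $\tau^*-v_d$.

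\subsection{Thin walls: the logarithm is necessary}
Let $\omega:(0,\infty)\to[0,1]$ be nondecreasing, with $\omega(0^+)=0$. For $k\ge1$, let $c_k=(0,2^{-k})$ and $r_k=2^{-k-2}$. Let $D$ be the square $[-1,1]^2$ minus the disjoint open discs with centers $c_k$ and radii $r_k$. We take $T=6$, $x_0=(0,1,0)$ and
\begin{gather*}
\dot x_1=1,\qquad(\dot x_2,\dot x_3)=u\in[-1,1]^2,\\
X=[0,6]\times\big(D\cup\{c_k:k\ge1\}\big),\qquad K=(\{6\}\times D)\cup\bigcup_k\,[6-\omega(r_k),6]\times\{c_k\}.
\end{gather*}
Each $c_k$ carries a shorter lane that no admissible trajectory can enter, so $\tau^*=6$.

\begin{proposition}\label{prop:log}
For this problem,
\[
\tau^*-\tau(\delta,\delta)\le\omega(2\delta)+\delta\qquad\text{and}\qquad\tau^*-v_d\ge\frac12\,\omega\Big(\frac{\log d}{8d}\Big).
\]
\end{proposition}
\begin{proof}
If $r_k>2\delta$, the $\delta$-neighborhood of lane $k$ is still separated from the rest of $X_\delta$. This gives the first inequality.

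For the second, choose $k$ such that $r=r_k$ lies in $(\frac{\log d}{8d},\frac{\log d}{4d}]$. Put $w(t,s)=W(t,(t,s,2^{-k}))$ for $t\in[4,5]$. If $r\le|s|\le1$, the corresponding point is reachable: follow $x_3=0$, then an edge of the square, then $x_3=2^{-k}$. For these $s$, Lemma~\ref{lem:W} gives $-\varepsilon\le w\le0$ and $\partial_tw\ge|\partial_sw|$. It also gives $w(t,0)\le-\omega(r)$. So $g(s)=\int_4^5w(t,s)\,dt$ satisfies
\[
|g'(s)|\le\varepsilon\quad(r\le|s|\le1),\qquad g(r)-g(0)\ge\omega(r)-\varepsilon .
\]
Now $g'(s)^2+g'(-s)^2$ is a polynomial of degree at most $d$ in $s^2$, bounded by $2\varepsilon^2$ for $s^2\in[r^2,1]$. By Chebyshev's inequality, for $|s|\le r$ it is at most
\[
2\varepsilon^2\,\Ch_d\Big(\frac{1+r^2}{1-r^2}\Big)\le2\varepsilon^2\Big(\frac{1+r}{1-r}\Big)^d\le2\varepsilon^2e^{4dr}\le2\varepsilon^2d .
\]
Hence $\omega(r)-\varepsilon\le r\sqrt{2d}\,\varepsilon\le\varepsilon$.
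\end{proof}

\begin{remark}
With $\omega(r)=\min\{r,1\}$, the problem is calm and its error is $\Theta(\log d/d)$. On a longer horizon its value function is $\max\{0,6-x_1-\dist((x_2,x_3),D)\}$, which is Lipschitz. So the rate $O(1/d)$ of \cite[Th.~4.5]{OT} does not extend to Lipschitz value functions, and the order of $\delta_d$ in Theorems~\ref{th:general} and~\ref{th:control} is optimal.
\end{remark}

\subsection{H\"older dynamics: the exponent $1+\alpha$ is optimal}

\begin{proposition}\label{prop:holder}
For every $\alpha\in(0,1]$, there is a strongly calm problem satisfying Assumption~\ref{as:reg} with $\tau^*-v_d\ge c\,d^{-1-\alpha}$.
\end{proposition}
\begin{proof}
Let $\beta\ge0$ be smooth and supported in $(0,1)$, with integral $1$. Let $\chi:\R\to[0,1]$ be smooth and supported in $(3/4,3/2)$, with $\chi(1)=1$. For $k\ge1$, cut $[1,2]$ into $2^{k+1}$ equal open intervals, numbered from $0$. Choose a set $J_k$ of $2^k$ intervals that contain no node of the $2^k$-point Gauss rule on $[1,2]$. Put
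\[
b_k(t)=c_1\Big(\tfrac12\beta(t-2)-\sum_{j\in J_k}\beta\big(2^{k+1}(t-1)-j\big)\Big),\qquad c_1=\frac1{2\max\beta}.
\]
Then $|b_k|\le1/2$ and $\int b_k=0$. Consider
\[
\dot x_1=1+\sum_{k\ge1}2^{-k(1+\alpha)}\chi(2^kx_2)\,b_k(t),\qquad\dot x_2=\beta(t)\,u,\qquad u\in[-1,1],
\]
with $x_0=0$, $T=5$, $X=[-10,10]^2$ and $K=(\{5\}\times[-1,1])_1$. The terms of the series have disjoint supports. The gradient of the $k$th term is $O(2^{-k\alpha})$ and its Hessian is $O(2^{k(1-\alpha)})$. So the sum is $C^{1,\alpha}$, and Assumption~\ref{as:reg} holds. Along any trajectory from $x_0$, the coordinate $x_2\in[-1,1]$ is constant after time $1$, while $x_1$ increases and equals $t$ for $t\ge3$. Thus $\tau(\rho,\delta)=4-\delta$ for $\delta\le1$.

Take $2^k\in(d/2,d]$ and $g(t)=W(t,(t,2^{-k}))$. The state $(1,2^{-k})$ is reachable at time $1$, so $g(1)\ge-\varepsilon$. At the Gauss nodes the velocity on this line is $(1,0)$, so $g'\ge0$ there. The rule has positive weights and is exact for $g'$, whence $g(2)\ge g(1)$. From the state $(2,2^{-k})$ at time $2$, the target is reached at time $4-\frac{c_1}22^{-k(1+\alpha)}$. Lemma~\ref{lem:W}(ii) gives $\varepsilon\ge\frac{c_1}2d^{-1-\alpha}$.
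\end{proof}

\subsection{Two targets: more smoothness does not help}

\begin{proposition}\label{prop:two}
Let $\dot x=u\in[-1,1]$, $x_0=0$, $T=2$, $X=[-3,3]$ and $K=\{1\le|x|\le3\}$. This problem is strongly calm, it satisfies Assumption~\ref{as:reg} with $\alpha=1$, and $\tau^*-v_d\ge1/(4d^2)$.
\end{proposition}
\begin{proof}
Here $K$ is a union of two unit balls, and $\tau(\rho,\delta)=1-\delta$ for $\delta\le1$. We may assume $\varepsilon\le1/2$. Let $g(t)=W(t,2\varepsilon-t)$. By Lemma~\ref{lem:W}, moving right gives $g(0)\le-2\varepsilon$, and moving left gives $g\le2\varepsilon$ on $[\varepsilon,1+\varepsilon]$. On that interval the points are reachable, so $g\ge-\varepsilon$. Chebyshev's inequality for $(2g-\varepsilon)/(3\varepsilon)$ yields $5/3\le\Ch_d(1+2\varepsilon)\le\cosh(2d\sqrt\varepsilon)$. Hence $2d\sqrt\varepsilon\ge\log3>1$.
\end{proof}

\subsection{A point target and a slalom}
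In Cor.~\ref{cor:rates}(ii), one can neither drop the condition on the target nor replace strong calmness by calmness, even for polynomial dynamics.

\begin{proposition}\label{prop:kink}
Both of the following planar problems satisfy $\tau^*-v_d\ge1/(148\,d)$.
\begin{enumerate}
\item[(i)] $\dot x=u\,(-x_2,x_1)$ with $|u|\le1$, $x_0=(-1,0)$, $T=2\pi$, $X=B(0,2)$ and $K=\{(1,0)\}$. This problem is strongly calm.
\item[(ii)] $\dot x=u$ with $|u_1|+|u_2|\le1$, $x_0=0$, $T=18$ and $K=B((16,0),1)$. The set $X$ is $[-1,17]\times[-2,2]$ minus the open discs with centers $(3,0)$, $(8,-2)$, $(12,2)$ and radii $1$, $2$, $2$. This problem is calm and satisfies Assumption~\ref{as:reg} with $\alpha=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $\varepsilon\le1/64$.

(i) Trajectories from $x_0$ follow the unit circle, so $\tau^*=\pi$ and $\tau(\rho,\delta)\ge\pi-\pi\delta/2$. At time $\pi-2\varepsilon$ and angle $\phi\in[-\pi,\pi]$, Lemma~\ref{lem:W} gives $W\le|\phi|-2\varepsilon$, and $W\ge-\varepsilon$ if $|\phi|\ge2\varepsilon$. The even part in $\phi$ of this function is an even polynomial of degree at most $2d$ in $s=\sin(\phi/2)$. Since $2|s|\le|\phi|\le\pi|s|$, Lemma~\ref{lem:kink} applies.

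(ii) The paths through $(0,\pm1)$, $(5,\pm1)$, $(5,0)$ and $(15,0)$ take time $17$. For small $\delta$, a path in $X_\delta$ crosses $x_1=3$ with $|x_2|\ge1-\delta$, then $x_1=8$ with $x_2\ge-\delta$, then $x_1=12$ with $x_2\le\delta$. Its vertical variation is thus at least $2-3\delta$. So $\tau^*=17$ and $\tau(\delta,\delta)\ge17-4\delta$. For $|s|\le1$, Lemma~\ref{lem:W} gives $W(7-2\varepsilon,(5,s))\le|s|-2\varepsilon$, and the same quantity is at least $-\varepsilon$ if $|s|\ge2\varepsilon$. Apply Lemma~\ref{lem:kink} to its even part.
\end{proof}

\section{Discussion}
The speed of the hierarchy can be bounded from the regularity of the data and the sensitivity of the minimal time, with no smoothness of the value function. For calm problems the worst-case order is exactly $\log d/d$. Under the $C^2$ hypothesis of \cite[Th.~4.5]{OT}, the bound $O(1/d)$ proved there remains better than Cor.~\ref{cor:rates}(i) by the logarithm. For strongly calm problems satisfying Assumption~\ref{as:reg}, we have determined the exponent $1+\alpha$, but not the power of the logarithm.

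Three further questions remain open. Our control is open-loop and only approximately admissible, and we prove nothing about the gradient feedback of \cite{OT}. We do not know whether a control with the accuracy of Th.~\ref{th:regular} can be read from the multipliers. Lastly, the polynomials behind Th.~\ref{th:regular} may be exponentially large away from the reachable set, so that theorem concerns the exact program \eqref{eq:Rd}. The effect of regularization on the fast rate is still to be understood.

\appendix
\section{Technical lemmata}

\begin{lemma}\label{lem:ramp}
Let $0<a\le b$ and $k\ge1$. There is a polynomial $\varphi$ of degree $2k+1$, nonincreasing on $\R$, such that
\[
0\le\varphi\le b\ \text{ and }\ |\varphi'|\le1\ \text{ on }[a,b],\qquad\varphi\ge\frac a{16}\,e^{k\sqrt{a/b}}\ \text{ on }(-\infty,a/4].
\]
\end{lemma}
\begin{proof}
Take $\varphi(s)=\int_s^b\Ch_k(1+(a-\sigma)/b)^2\,d\sigma$. The integrand is at most $1$ on $[a,b]$. On $[a/4,a/2]$ it is at least $\frac14(1+\sqrt{a/b})^{2k}\ge\frac14e^{k\sqrt{a/b}}$.
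\end{proof}

The next lemma is standard in the theory of semiconcave functions \cite{CS}.

\begin{lemma}\label{lem:inf}
Let $S$ be the infimum of a nonempty family of functions $J$ on $\R^p$ such that $|J|$, $|\nabla J|$ and the $\alpha$-H\"older constant of $\nabla J$ are at most $A$. Then $|S|\le A$, $S$ is $A$-Lipschitz, and each $D^+S(y)$ is nonempty and consists of vectors satisfying \eqref{eq:S2}.
\end{lemma}
\begin{proof}
The first two claims are clear. If $J_k(y)\to S(y)$, any cluster point of $\nabla J_k(y)$ satisfies \eqref{eq:S2}, and so lies in $D^+S(y)$. For $\lambda\in(0,1)$, the mean value theorem gives
\[
(1-\lambda)J(y)+\lambda J(y+e)\le J(y+\lambda e)+\lambda A|e|^{1+\alpha}.
\]
This inequality passes to the infimum $S$. Subtracting $S(y)$, dividing by $\lambda$ and letting $\lambda\to0$ gives \eqref{eq:S2} for every $\xi\in D^+S(y)$.
\end{proof}

\begin{lemma}\label{lem:kink}
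Let $0<\varepsilon\le1/64$, and let $g$ be an even polynomial of degree at most $\ell$. If $g(0)\le-2\varepsilon$ and $-\varepsilon\le g(s)\le\pi|s|$ for $2\varepsilon\le|s|\le1$, then $\varepsilon\ge1/(74\,\ell)$.
\end{lemma}
\begin{proof}
Put $a=-g(0)\ge2\varepsilon$. The function $G(s)=(g(s)+a)/s^2$ is an even polynomial. Its maximum modulus $\|G\|$ on $[-1,1]$ is at least $G(2\varepsilon)\ge a/(8\varepsilon^2)$. For $32\varepsilon\le|s|\le1$,
\[
0\le G(s)\le\frac a{\varepsilon^2}\Big(\frac1{1024}+\frac\pi{64}\Big)\le\frac12\|G\| .
\]
So $|G|$ attains its maximum in $[0,32\varepsilon]\subset[0,1/2]$, and $G$ varies by at least $\|G\|/2$ on this interval. Bernstein's inequality gives $1/2\le32\varepsilon\cdot2\ell/\sqrt3$.
\end{proof}

\end{document}
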